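# Paths with up to $k$ Constant Acceleration Inputs and No Velocity Bound: Only Ellipsoidal Constraints Keep Every Reachable Set Convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a particle whose acceleration lies in a convex body $U\subset\mathbb R^d$, no velocity bound, and a budget of $k$ constant inputs with free switching times, this paper asks whether the states reachable at a given time form a convex set. They do for every $k$ if and only if $U$ is an ellipsoid. Convexity for $k=2$ and $k=3$ together forces an ellipsoid, and neither does so alone. For an $L_2$ bound and any $k\ge2$, the minimum-time control is unique and has an explicit form. With two inputs and any goal velocity, the minimum time is a root of one sextic. The paper also finds the exact extra acceleration that lets $k\ge2$ inputs match every $L_2$-bounded control, and shows that a velocity bound can destroy convexity.

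## I. Introduction and Related Work

This paper asks when a limit on the number of thrust inputs leaves the reachable set of a particle convex. Without such a limit, convexity comes from averaging two controls. The average of two $k$-input controls usually needs $2k-1$ inputs, so that argument fails. For two inputs under a planar $L_\infty$ bound, the conclusion fails too. Under an $L_2$ bound, however, convexity survives for every $k$, and this property characterizes $L_2$ bounds up to affine maps.

The question matters for planning. If waypoint times are fixed, convexity makes "at most $k$ inputs per leg" a convex constraint on the waypoint positions and velocities, even though the switching times are free.

Baez, Zhao, Abdurahiman, Navkar, and Becker [1] studied planar minimum-time paths with two constant inputs. They reduced stopping at a goal to a sextic. For a nonzero goal velocity they ran a numeric solver from several starting guesses, and they left 3D for future work.

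With unlimited switching, Carozza, Johnson, and Morgan [2] showed that the optimal velocity traces a catenary, and Johnson [3] reduced its computation to a two-parameter search. Recent work carries the hanging-chain picture over to a runner with a speed limit [4]. Haddad and Halder [5] describe the convex geometry of integrator reachable sets, also without limiting switches.

Our method turns a control into a polygon circumscribed about a convex graph. Extremal circumscribed polygons touch at their midpoints, as in Day [6], so they are orbits of an outer billiard. Outer billiards about conics are classically integrable [7], which is why Sec. II has explicit formulas.

The closest rigidity result we know is due to Bialy [8]: a closed $C^2$ curve of positive curvature is an ellipse if all its outer billiard orbits are locally minimizing. Section IV instead uses three-segment polygons about unbounded graphs dual to $\partial U$, and assumes neither smoothness nor symmetry.

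### A. Problem statement

Let $\ddot p=u\in U$, where $U\subset\mathbb R^d$ is a *convex body*: compact and convex, with nonempty interior. A *$k$-input control* is piecewise constant with at most $k$ pieces. Controls that agree almost everywhere are identified, and $|\cdot|$ is the $L_2$ norm.

Let $R_k(U)$ be the compact set of *endpoints*

$$(m,q)=\Big(\int_0^1u\,dt,\ \int_0^1(t-\tfrac12)\,u\,dt\Big)\tag{1}$$

of $k$-input controls. The set $R_\infty(U)$ allows all measurable controls. Integration by parts shows that $k$ inputs take $(p_0,v_0)$ to $(p_G,v_G)$ in time $T$ exactly when

$$z(T)=\Big(\frac VT,\frac{Q(T)}{T^2}\Big)\in R_k(U),\qquad V=v_G-v_0,\quad Q(T)=T\,\frac{v_0+v_G}{2}-(p_G-p_0).\tag{2}$$

Thus every fixed-time reachable set is an invertible affine image of $R_k(U)$. An affine map $u\mapsto Mu+c$ sends $R_k(U)$ onto $R_k(MU+c)$ by $(m,q)\mapsto(Mm+c,Mq)$, so it preserves convexity.

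No velocity bound is imposed until Sec. V-D. An optimal path that happens to obey such a bound remains optimal when it is imposed.

### B. The reachable set in 1D

For $U=[-1,1]$ and fixed $m$, the extreme values of $q$ come from full thrust with one reversal. Scaling these controls fills the region between them:

$$R_2(U)=R_\infty(U)=\{(m,q):4|q|\le1-m^2\}.\tag{3}$$

The question therefore begins in the plane.

## II. Solving for Any Number of Inputs

This section treats the bound $|u|\le a_m$. Scale distances so that $a_m=1$, and write $R_k$ for the set belonging to the unit ball.

**Theorem 1.** *Let $k\ge2$.*

*(a) The set $R_k$ is convex, and each boundary point comes from exactly one $k$-input control.*

*(b) Between distinct states, the minimum-time $k$-input control exists and is unique. Either it is full thrust along one line with at most one reversal, or its inputs and durations are*

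$$u_j=\tanh\sigma_j\,e_1+\operatorname{sech}\sigma_j\,e_2,\qquad t_j=c\cosh\sigma_j,\qquad j=1,\dots,k.\tag{4}$$

*Here $e_1,e_2$ are orthonormal, $c>0$, and $\sigma_1<\dots<\sigma_k$ is an arithmetic progression.*

*(c) Free coasting before, between, or after the $k$ inputs does not enlarge $R_k$.*

*(d) If $v_G=0$, every control of the form (4) that reaches the goal state is the minimum-time $k$-input control.*

In (4), every input adds the same velocity along $e_2$. The velocities at the switches are equally spaced samples of a scaled $\cosh$ curve, a discrete version of the catenary in [2]. The number of unknowns does not grow with $k$.

### A. Simplifying the problem

A nonzero linear functional of $(m,q)$ has the form

$$J(u)=\int_A^B\lambda(t)\cdot u(t)\,dt,\qquad \lambda(t)=\lambda_0+t\lambda_1\not\equiv0,$$

where time may be rescaled to any interval $[A,B]$. For a general body $U$, put $h(t)=\max_{w\in U}\lambda(t)\cdot w$. Write $\ell_\tau$ for the tangent line to $h$ at $\tau$.

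**Lemma 1.** *Suppose $h$ is $C^1$ and strictly convex. A $k$-input maximizer of $J$ has exactly $k$ pieces, with breakpoints $A=s_0<\dots<s_k=B$. If $\tau_j$ is the midpoint of piece $j$, then*

$$\lambda(t)\cdot u_j=\ell_{\tau_j}(t),\qquad \ell_{\tau_j}(s_j)=\ell_{\tau_{j+1}}(s_j)\quad(j<k).\tag{5}$$

*Proof.* Piece $j$ contributes $(s_j-s_{j-1})\,\lambda(\tau_j)\cdot u_j$, so a maximizer has $\lambda(\tau_j)\cdot u_j=h(\tau_j)$. The line $\lambda(t)\cdot u_j$ lies below $h$ and is therefore its tangent at $\tau_j$. By strict convexity, halving a piece and choosing both inputs optimally increases $J$, so all $k$ pieces are used. Varying $s_j$ with the inputs fixed gives the second equation. ∎

### B. The maximizer is unique

Return to the unit ball. If $\lambda_0,\lambda_1$ are dependent, the only maximizer among all controls is $\lambda/|\lambda|$. It is full thrust along a line with at most one reversal.

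Otherwise, an increasing affine change of time and a positive scaling of $J$ give $\lambda(t)=te_1+e_2$ with $e_1,e_2$ orthonormal. Then $h(t)=\sqrt{1+t^2}$. Write $\tau_j=\sinh\sigma_j$, so that $u_j$ is as in (4).

The tangents with parameters $\sigma$ and $\sigma+2\delta$ meet at the point

$$\frac{1}{\cosh\delta}\big(\sinh(\sigma+\delta),\ \cosh(\sigma+\delta)\big).\tag{6}$$

With $2\delta_j=\sigma_{j+1}-\sigma_j$, this gives

$$s_j-\tau_j=\cosh\sigma_j\tanh\delta_j,\qquad \tau_{j+1}-s_j=\cosh\sigma_{j+1}\tanh\delta_j.$$

Each $\tau_j$ is a midpoint, so all $\delta_j$ equal one number $\delta>0$, and piece $j$ lasts $2\tanh\delta\cosh\sigma_j$. This is the form (4). If $\mu$ is the mean of the $\sigma_j$, then

$$\sigma_j=\mu+(2j-1-k)\delta,\qquad s_j=\frac{\sinh(\mu+(2j-k)\delta)}{\cosh\delta}.\tag{7}$$

The conditions $s_0=A$ and $s_k=B$ require

$$\operatorname{arsinh}(B\cosh\delta)-\operatorname{arsinh}(A\cosh\delta)-2k\delta=0.\tag{8}$$

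Each $\operatorname{arsinh}$ term has derivative of magnitude less than $1$, so the left side strictly decreases in $\delta$. Hence $\delta$, $\mu$, and the maximizer are unique. The maximum is

$$H_k(A,B)=2\tanh\delta\sum_j\cosh^2\sigma_j=k\tanh\delta+\frac{\cosh2\mu\,\sinh2k\delta}{2\cosh^2\delta}.\tag{9}$$

### C. The reachable set is convex

Let $K$ be the convex hull of $R_k$. A point $z\in\partial K$ maximizes some nonzero linear functional, so it is a convex combination of maximizers in $R_k$. There is only one maximizing control. Thus $z\in R_k$ and its control is unique.

Every point of $K$ is $cz$ for some $z\in\partial K$ and $c\in[0,1]$. Scaling the control gives $cz\in R_k$. This proves (a).

For distinct states, $|z(T)|\to\infty$ as $T\to0$, and $z(T)\to0$ as $T\to\infty$. The origin is interior to $R_k$, because two pieces of equal length give an invertible linear map $(u_1,u_2)\mapsto(m,q)$. So there is a first time $T_k$ with $z(T_k)\in R_k$, and $z(T_k)$ is a boundary point. This proves (b).

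### D. Coasting does not help

Take $\lambda=te_1+e_2$. By (6) and (7), the values $\ell_{\tau_1}(A)$ and $\ell_{\tau_k}(B)$ are $\cosh(\mu\mp k\delta)/\cosh\delta>0$. Prolonging an end piece slightly therefore increases $J$. Since $H_k$ is continuous, it strictly increases whenever $[A,B]$ is enlarged.

A constant thrust on $[\alpha,\beta]$ contributes at most

$$\Big|\int_\alpha^\beta\lambda\,dt\Big|=\sqrt{(\beta-\alpha)^2+\tfrac14(\beta^2-\alpha^2)^2}.$$

This bound grows when a negative $\beta$ increases toward $0$, or a positive $\alpha$ decreases toward $0$. Close each gap between thrusts at the point of the gap nearest $0$. The thrusts then fill an interval $[A',B']\subset[A,B]$, so the original control has $J\le H_k(A',B')\le H_k(A,B)$.

For dependent $\lambda_0,\lambda_1$, no control at all exceeds the $k$-input maximum. The endpoint thus satisfies every supporting inequality of the convex set $R_k$, which proves (c).

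Finally, after rescaling time, any control (4) satisfies (7) and (8), so it is the maximizer on some $[A,B]$. Suppose $v_G=0$ and a faster control exists. Letting it wait at the goal gives the same endpoint, and hence the same $J$, with thrust only on some $[A,B']$, $B'<B$. This contradicts $H_k(A,B')<H_k(A,B)$ and proves (d). ∎

## III. Solving for Two Inputs and Any Final Velocity

This section replaces the numeric search of [1, Sec. IV-A] with one polynomial, in any dimension. We keep $a_m=1$.

If the switch occurs at $s\in(0,1)$, then (1) gives

$$u_1=m-\frac{2q}{s},\qquad u_2=m+\frac{2q}{1-s}.\tag{10}$$

If $|m|=1$, the control must be constant and $q=0$. For $|m|<1$, put $b=1-|m|^2$ and $\Delta=(m\cdot q)^2+b|q|^2$. The constraints $|u_1|,|u_2|\le1$ become

$$s\ge\frac{2(\sqrt\Delta-m\cdot q)}{b},\qquad 1-s\ge\frac{2(\sqrt\Delta+m\cdot q)}{b}.$$

Hence, for $|m|<1$,

$$(m,q)\in R_2\iff 16\big[(m\cdot q)^2+b|q|^2\big]\le b^2.\tag{11}$$

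Now take distinct states. If $V\ne0$ and $Q(|V|)=0$, one input arrives in the optimal time $|V|$. Otherwise $T_2>|V|$, and equality holds in (11) at $z(T_2)$. So $T_2$ is the smallest root greater than $|V|$ of the sextic

$$T^2\big(T^2-|V|^2\big)^2=16\Big[\big(T^2-|V|^2\big)|Q(T)|^2+\big(V\cdot Q(T)\big)^2\Big].\tag{12}$$

The switch occurs at $t_1=T/2-2V\cdot Q(T)/(T^2-|V|^2)$, and (10) gives the inputs. By (11), every root greater than $|V|$ yields a valid path.

## IV. Solving for the Shape of the Constraint

Which other acceleration constraints share this convexity?

**Theorem 2.** *For a convex body $U\subset\mathbb R^d$, the following are equivalent:*

*(i) $U$ is an ellipsoid, with any center.*

*(ii) $R_k(U)$ is convex for every $k\ge1$.*

*(iii) $R_2(U)$ and $R_3(U)$ are convex.*

*Already in the plane, neither condition in (iii) suffices alone.*

The set $R_1(U)=U\times\{0\}$ is always convex. Theorem 1 and affine invariance therefore give (i)⇒(ii)⇒(iii).

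For a square, (3) shows that each coordinate needs one switch, so $R_3(U)=R_\infty(U)$ is convex. The Appendix gives a non-ellipse with $R_2(U)$ convex. It remains to prove (iii)⇒(i).

### A. Simplifying the problem

The case $d=1$ is trivial, and (iii) passes to every planar projection of $U$. Suppose all these projections are ellipses. On each plane through the origin, the odd part of the support function of $U$ is then linear, and the even part is a Euclidean norm.

It follows that the odd part is linear on $\mathbb R^d$ and the even part satisfies the parallelogram law. A norm satisfying that law is Euclidean [9], so $U$ is an ellipsoid. From now on $d=2$.

### B. Two inputs rule out corners and edges

**Lemma 2.** *If $R_2(U)$ is convex, then $\partial U$ has no corner and contains no segment.*

*Proof.* Let $f\ge0$ be affine on $U$. The mass $\int_0^1f(u)\,dt$ and the moment $\int_0^1tf(u)\,dt$ are affine functions of the endpoint. When the mass is positive, call moment divided by mass the *$f$-centroid*. For a two-input control switching at $s$, it lies in $[s/2,(1+s)/2]$.

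Suppose $w_0$ is a corner. Choose affine coordinates $f_1,f_2$ in which the tangent cone at $w_0$ is the positive quadrant. There are $w_1,w_2\in U$ with

$$f_1(w_1)=f_2(w_2)=c>0,\qquad f_2(w_1),\,f_1(w_2)\le c/10.$$

Let one control use $w_1$ on $[0,0.1]$ and then $w_0$. Let another use $w_0$ until $0.9$ and then $w_2$. The midpoint of their endpoints has $f_1$-centroid at most $0.15$ and $f_2$-centroid at least $0.85$. These differ by more than $1/2$, which two inputs cannot achieve.

Next suppose $f$ vanishes on $U$ exactly along an edge $[w_-,w_+]$. Let $z$ come from $w_-$ followed by $w_+$, switching at $1/2$. Let $z'$ come from an interior point of $U$ followed by $w_+$, switching at $1/4$.

For $0<\varepsilon<1$, the point $(1-\varepsilon)z+\varepsilon z'$ has $f$-centroid $1/8$, so it is reached with $s\le1/4$. By compactness, so is $z$. That control has zero mass and so takes values in the edge. But the control defining $z$ is the only such control that maximizes $q\cdot(w_+-w_-)$, and it switches at $1/2$. This is a contradiction. ∎

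### C. Three inputs restrict the tangent ellipses

Let $n(\phi)=(\cos\phi,\sin\phi)$, let $P(\phi)=\max_{w\in U}n(\phi)\cdot w$, and let $W(\phi)=P(\phi)+P(\phi+\pi)$ be the width. By Lemma 2, $P$ is $C^1$, and $\gamma=Pn+P'n'$ parametrizes $\partial U$ injectively. With $\psi=\phi-\theta$, define

$$D_\theta(\phi)=P(\phi)-P(\theta)\cos\psi-P'(\theta)\sin\psi,\qquad F_\theta(\phi)=\frac{D_\theta(\phi)\,D_{\theta+\pi}(\phi)}{\sin^2\psi}.\tag{13}$$

Here $D_\theta(\phi)=n(\phi)\cdot(\gamma(\phi)-\gamma(\theta))$ is positive for $\phi\ne\theta$, and $F_{\theta+\pi}=F_\theta$.

To interpret $F_\theta$, let $w_c$ be the midpoint of $\gamma(\theta)$ and $\gamma(\theta+\pi)$. Introduce *adapted coordinates* $(x,y)$ by

$$w=w_c+x\,(\gamma(\theta)-w_c)+y\,n'(\theta).$$

The two boundary points become $(\pm1,0)$, with tangents $x=\pm1$. Take $\lambda(t)=(t,1)$, so $h(t)=\max_U(tx+y)$. For $0<\psi<\pi$, put $t=\frac12(W(\theta)\cot\psi+W'(\theta))$. Then $n(\phi)\cdot(w-w_c)=(tx+y)\sin\psi$, and therefore

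$$F_\theta(\phi)=h(t)^2-t^2.\tag{14}$$

In particular, $F_\theta\equiv c$ on $(\theta,\theta+\pi)$ exactly when that half of $\partial U$ lies on the ellipse $x^2+y^2/c=1$.

**Lemma 3.** *Assume (iii). Every critical point of $F_\theta$ in $(\theta,\theta+\pi)$ is a global maximum on that interval.*

*Proof.* By Lemma 2, $h$ is $C^1$ and strictly convex, with $h(t)>|t|$ and $|h'|<1$. We have $\ell_\tau(t)=xt+y$, where $(x,y)$ is the boundary point with normal $(\tau,1)$, and $y>0$. These coefficients tend to $(\pm1,0)$ as $\tau\to\pm\infty$.

Let $t_*$ be a critical point of $h^2-t^2$. Rescaling $y$ multiplies $t$ and $h$ by one constant, so assume the critical value is $1$. With $r=h(t_*)$, the tangent at $t_*$ is $\ell_*(t)=(1+tt_*)/r$. We must show $h(\tau)^2-\tau^2\le1$ for all $\tau$.

*Step 1: On a fixed $[A,B]$, the values of $\tau_2$ over all three-input maximizers form an interval.*

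For a maximizer, $g=\lambda\cdot u$ is continuous by (5), and $g'=u_x$ on each piece. Integration by parts gives

$$(B-A)\,g(A)=\int_A^B\big[(2t-B)u_x+u_y\big]\,dt.$$

The right side is a linear functional of the endpoint. The endpoints of the maximizers form a face of the convex set $R_3(U)$, so $g(A)=\ell_{\tau_1}(A)$ ranges over an interval.

For fixed $s$, the continuous function $\tau\mapsto\ell_\tau(s)$ strictly decreases on $\tau\ge s$. Thus $g(A)$ continuously determines $\tau_1$, then $s_1=2\tau_1-A$, and then $\tau_2$ through (5). This proves the claim.

*Step 2: For each $L>0$, some interval of length $L$ has a maximizer with $\tau_2=t_*$.*

Slide $[A,A+L]$ over $A\in[t_*-L,t_*]$. Consider the set of $A$ admitting a maximizer with $\tau_2\le t_*$, and the set admitting one with $\tau_2\ge t_*$. Both are nonempty, and together they cover this range. Both are closed, since limits of maximizers are maximizers. They therefore meet, and Step 1 applies at a common point.

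*Step 3: Along a sequence $L\to\infty$, both outer tangency points escape to infinity.*

Write the middle piece as $[s_1,s_2]=[t_*-r_L,\ t_*+r_L]$. From (5) and $|h'|<1$,

$$\begin{aligned}(r-r_L)(1-t_*/r)&=\ell_{\tau_3}(s_2)-s_2\ \ge\ h(\tau_3)-\tau_3>0,\\ (r-r_L)(1+t_*/r)&=\ell_{\tau_1}(s_1)+s_1\ \ge\ h(\tau_1)+\tau_1>0.\end{aligned}\tag{15}$$

Hence $r_L<r$. Since $\tau_3-\tau_1\ge L/2$, along a subsequence either $\tau_3\to\infty$ or $\tau_1\to-\infty$.

In the first case $\ell_{\tau_3}(s_2)-s_2\to0$, so $r_L\to r$. The second line of (15) then gives $h(\tau_1)+\tau_1\to0$. Because $h(t)+t$ is positive and increasing, $\tau_1\to-\infty$. The other case is symmetric.

*Step 4: Replace the middle input.*

Let $G=\max(\ell_{\tau_1},\ell_{\tau_3})$ and fix any $\tau$. The function $\max(G,\ell_\tau)$ equals $\lambda\cdot u$ for some three-input control, while our maximizer has $g\le\max(G,\ell_*)$. Therefore

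$$\int_A^B(\ell_\tau-G)_+\,dt\le\int_A^B(\ell_*-G)_+\,dt.$$

By Step 3, the lines defining $G$ converge to $\mp t$, and $[A,B]$ exhausts $\mathbb R$. The integrands eventually have support in a fixed bounded interval, because $|h'|<1$. So we may pass to the limit, using

$$\int_{\mathbb R}(xt+y-|t|)_+\,dt=\frac{y^2}{1-x^2}\qquad(|x|<1,\ y>0).$$

For $\ell_*$ this area is $1$. Hence the coefficients of $\ell_\tau$ satisfy $x^2+y^2\le1$, and $h(\tau)=x\tau+y\le\sqrt{1+\tau^2}$. ∎

### D. The constraint is an ellipse

Let $C$ be the closed set of angles $\theta$ for which $F_\theta$ is constant on $(\theta,\theta+\pi)$.

First suppose $C$ and $C+\pi$ cover the circle. By connectedness they share a point $\theta$, so $\partial U$ consists of two half-ellipses. One of $\theta\pm\pi/2$ also lies in $C$, and its half-ellipse shares an arc with each of the two. Ellipses that share an arc coincide, so $U$ is an ellipse.

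Now suppose they do not cover the circle. We derive a contradiction. Convex functions are twice differentiable almost everywhere, so the radius of curvature

$$\rho(\theta)=\lim_{\psi\to0}2D_\theta(\theta+\psi)/\psi^2$$

exists and is finite for almost every $\theta$. Choose $\theta_0\notin C\cup(C+\pi)$ such that it exists at both $\theta_0$ and $\theta_0+\pi$. Then $F_{\theta_0}$ extends continuously to the circle, taking the value $\rho W/2$ at each of these two angles.

By Lemma 3, a minimum inside an open half-circle would make $F_{\theta_0}$ constant on that half, which is excluded. After exchanging $\theta_0$ and $\theta_0+\pi$ if necessary,

$$F_{\theta_0}(\phi)>f_0:=\tfrac12\rho(\theta_0)W(\theta_0)\qquad(\phi\ne\theta_0,\ \theta_0+\pi).\tag{16}$$

*Nearby functions $F_\theta$ are monotone on each side of $\theta$.* By (16), there are $\phi_+\in(\theta_0,\theta_0+\pi)$ and $\phi_-\in(\theta_0-\pi,\theta_0)$ with $\pm F_{\theta_0}'(\phi_\pm)>0$. These signs persist for $\theta$ in a small open interval $I\ni\theta_0$ with closure in $(\phi_-,\phi_+)$.

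For $\theta\in I$, a critical point $\phi_1\in(\theta,\phi_+)$ would be a global maximum. The minimum of $F_\theta$ on $[\phi_1,\phi_+]$ would then be a lower, interior critical point, contrary to Lemma 3. So $F_\theta$ increases on $(\theta,\phi_+]$. Likewise it decreases on $[\phi_-,\theta)$.

*The product $\rho W^3$ is constant on $I$.* The following estimates are uniform in $\theta\in I$ as $\psi\to0$. Monotonicity bounds $F_\theta(\theta+\psi)$ by $\max F_\theta(\phi_\pm)$. Hence $D_\theta(\theta+\psi)=O(\psi^2)$ and $\rho$ is bounded. Also, with $W,W'$ evaluated at $\theta$,

$$D_{\theta+\pi}(\theta+\psi)=D_\theta(\theta+\psi)+W\cos\psi+W'\sin\psi=W+W'\psi+O(\psi^2).$$

Wherever $\rho(\theta)$ exists, monotonicity gives $F_\theta(\theta+\psi)\ge\rho W/2$. Thus, for both signs of $\psi$,

$$D_\theta(\theta+\psi)\ge\frac\rho2\Big(\psi^2-\frac{W'}{W}\psi^3\Big)-O(\psi^4).\tag{17}$$

For a smooth $\chi$ with compact support in $I$, definition (13) gives

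$$\begin{aligned}\int\chi\,D_\theta(\theta+\psi)\,d\theta&=\int P\,\big[\chi(\theta-\psi)-\chi\cos\psi+\chi'\sin\psi\big]\,d\theta\\&=\frac{\psi^2}2\int P(\chi''+\chi)-\frac{\psi^3}6\int P(\chi'''+\chi')+O(\psi^4).\end{aligned}\tag{18}$$

Divide by $\psi^2$ and apply dominated convergence. This shows $P''+P=\rho$ as distributions on $I$, so the last two integrals in (18) are $\int\rho\chi$ and $\int\rho\chi'$.

Compare (17) and (18) for $\chi\ge0$. The $\psi^2$ terms cancel. Since $\psi$ takes both signs, the $\psi^3$ terms must agree:

$$\int\rho\chi'=3\int\rho\chi\,W'/W.$$

Hence $\rho'=-3\rho W'/W$ as distributions, so $P''+P=c/W^3$ on $I$ for a constant $c$. It follows that $P\in C^2(I)$ and $\rho=c/W^3$ at every point of $I$. We have $c>0$, since otherwise $D_{\theta_0}$ would vanish on $I$.

*Comparison with an ellipse.* Let $E$ be the ellipse $x^2+y^2/f_0\le1$ in the coordinates adapted to $\theta_0$. Denote its support function, width, and radius of curvature by $P_E,W_E,\rho_E$.

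The functions $P_E$ and $P$ agree to first order at $\theta_0$ and $\theta_0+\pi$. By (14) and (16), $P_E<P$ at all other angles, so $W_E\le W$.

For $E$, the function $F_{\theta_0}$ is identically $f_0$, which gives $\rho_E(\theta_0)=\rho(\theta_0)$. An ellipse with semiaxes $\alpha,\beta$ has $\rho_EW_E^3\equiv8\alpha^2\beta^2$, so here $\rho_EW_E^3\equiv c$. Therefore $\rho_E\ge\rho$ on $I$. For $\phi>\theta_0$ in $I$,

$$P_E(\phi)-P(\phi)=\int_{\theta_0}^{\phi}\sin(\phi-s)\,\big(\rho_E(s)-\rho(s)\big)\,ds\ge0.$$

This contradicts $P_E<P$ and proves Theorem 2. ∎

## V. Trajectory Examples and Analysis

This section returns to the $L_2$ bound $a_m=1$.

### A. A three-input stop

Start at $p_0=(27,84)$ with $v_0=(0,-12)$. The inputs $(-\frac35,\frac45)$, $(0,1)$, $(\frac35,\frac45)$, held for $5$, $4$, and $5$ seconds, stop the particle at the origin.

This is (4) with $c=4$ and $\sigma_j=-\ln2,\,0,\,\ln2$. By Theorem 1(d), $T_3=14$ s exactly. With two inputs, (12) gives $T_2\approx14.22$ s.

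### B. The cost of limiting the inputs

Let $\kappa_k$ be the least factor with $R_\infty\subset\kappa_kR_k$. It is the smallest acceleration bound with which $k$ inputs can match the final state and duration of every control bounded by $1$.

**Corollary.** *For $k\ge2$ and $d\ge2$,*

$$\kappa_k=\sup_{\delta>0}\ \frac{B\sqrt{1+B^2}+\operatorname{arsinh}B}{k\tanh\delta+\sinh(2k\delta)/(2\cosh^2\delta)},\qquad B=\frac{\sinh k\delta}{\cosh\delta}.\tag{19}$$

*Proof.* Since $R_k$ is convex, $\kappa_k$ is the supremum of $H_\infty(A,B)/H_k(A,B)$, where $H_\infty=\int_A^B\sqrt{1+t^2}\,dt$. By (7) and (9), it suffices to show that symmetric intervals are worst.

Write $A=\sinh(\nu-\beta)$ and $B=\sinh(\nu+\beta)$, and fix $\beta$. Then $H_\infty=\beta+\frac12\cosh2\nu\sinh2\beta$ is smallest at $\nu=0$.

Take the maximizer for $\nu=0$, which has $\sigma_k=-\sigma_1=\sigma>0$. Shift every $\sigma_j$ by $\nu$ and switch where consecutive tangents meet. The deficit $H_\infty-J$ is the area between the hyperbola and these tangents.

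The areas between consecutive tangency points do not change, since hyperbolic rotations preserve area. The two end regions have total area

$$\int_0^{\beta-\sigma}(\cosh r-1)\Big(2\cosh r+\big[\tanh(\sigma+\nu)+\tanh(\sigma-\nu)\big]\sinh r\Big)dr.$$

The bracket equals $2\sinh2\sigma/(\cosh2\sigma+\cosh2\nu)$, which is largest at $\nu=0$. So $(H_\infty-H_k)/H_\infty$ is largest there. ∎

Numerical evaluation of (19) gives $\kappa_2\approx1.047$ and $\kappa_3\approx1.020$.

### C. Comparison with $L_\infty$ bounds

Baez et al. [1] state that their controller is never slower than one using the inscribed $L_\infty$ bounds. Inclusion of the constraint sets does not prove this, because the $L_\infty$ control may switch more often. Without a velocity bound, (11) proves it in every dimension.

Let $(m,q)$ come from any control in $[-1/\sqrt d,1/\sqrt d]^d$. Put $y_i=1-d\,m_i^2\in[0,1]$, and let $\langle\cdot\rangle$ denote the mean over coordinates. Then $b=\langle y\rangle$, and (3) gives $4\sqrt d\,|q_i|\le y_i$.

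If $b=0$, then $q=0$ and one input suffices. Otherwise, by Cauchy–Schwarz,

$$16\big[(m\cdot q)^2+b|q|^2\big]\le\big\langle y\sqrt{1-y}\big\rangle^2+b\langle y^2\rangle\le b\langle y-y^2\rangle+b\langle y^2\rangle=b^2.$$

Thus two $L_2$ inputs reach the same state in the same time.

### D. A velocity bound can destroy convexity

Impose $|v|\le1$ in the plane, start at rest at the origin, and allow two thrusts with free coasting. We show that the reachable set is nonconvex for all large $T$.

Write $v_G=(1,0)-\zeta$ with $|v_G|<1$. Let $\Lambda_T(\zeta)$ be the infimum of $T-p_x(T)$ over paths ending at this velocity. A convex reachable set would make $\Lambda_T$ convex.

The velocity follows a polygon $0\to w\to v_G$ at rate at most $1$. Hence $T-p_x(T)=\int(1-v_x)\,dt$ is at least each of

$$T\big(1-\max(0,w_x,v_{Gx})\big),\qquad |w|\Big(1-\frac{w_x}2\Big)+|w-v_G|\Big(1-\frac{w_x+v_{Gx}}2\Big).$$

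For $T\ge3$, cruising at $w=(1,0)$ achieves $\frac12+\frac12\zeta_x|\zeta|$. The first bound then forces near-optimal $w$ to approach $(1,0)$ as $T\to\infty$. The second gives $\Lambda_T(\zeta)\to\frac12+\frac12\zeta_x|\zeta|$.

At the admissible point $\zeta=(\frac14,\frac{\sqrt3}4)$, the Hessian of $\zeta_x|\zeta|$ has determinant $-\frac14$. Pointwise limits of convex functions are convex, so $\Lambda_T$ is nonconvex for all large $T$.

## VI. Conclusion

Without a velocity bound, ellipsoids are exactly the convex bodies of accelerations whose reachable sets stay convex under every input budget. For the $L_2$ ball, this gives unique and explicit minimum-time controls for every $k\ge2$ in every dimension.

Two problems remain open here. One is to describe the optimal $k$-input paths when a velocity bound is active. The other is to classify the bodies for which $R_2(U)$ alone is convex.

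## Appendix: A Non-Ellipse with Convex $R_2(U)$

Let $P(\phi)=1+\varepsilon\cos4\phi$, so $\rho=1-15\varepsilon\cos4\phi$. For small $\varepsilon>0$, this defines a smooth, strictly convex body that is not an ellipse. Also $\rho^{-1/3}$ is a support function, being $C^2$-close to $1$.

By the argument of Sec. II-C, it suffices to show that each $J$ has one two-input maximizer. For dependent $\lambda_0,\lambda_1$, this follows from strict convexity of $U$. Otherwise,

$$\omega(t):=h''(t)=\rho(\arg\lambda(t))\,\frac{\det(\lambda_0,\lambda_1)^2}{|\lambda(t)|^3},$$

so $\omega^{-1/3}$ is convex. The best value with a switch at $s$ is $f(s)=(s-A)h(\tau_1)+(B-s)h(\tau_2)$. Its derivatives are

$$f'=\int_{\tau_1}^{\tau_2}(t-s)\,\omega\,dt,\qquad f''=\frac{(s-\tau_1)\omega(\tau_1)+(\tau_2-s)\omega(\tau_2)}2-\int_{\tau_1}^{\tau_2}\omega\,dt.$$

At a critical point, $s$ is the centroid of $\omega$ on $[\tau_1,\tau_2]$. We use a standard moment-matching comparison [10].

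Let $\omega_0=l^{-3}$, where $l$ is affine with values $\alpha,\beta>0$ at $\tau_1,\tau_2$. With $N=\tau_2-\tau_1$, its mass is $N(\alpha+\beta)/(2\alpha^2\beta^2)$ and its centroid is $\tau_1+N\alpha/(\alpha+\beta)$. Choose $\alpha,\beta$ to match the mass and centroid of $\omega$.

Convexity of $\omega^{-1/3}$ makes $\{\omega\ge\omega_0\}$ an interval. If $\omega>\omega_0$ at an end, then $\omega-\omega_0$ would be nonzero with at most one sign change. It could not then be orthogonal to all affine functions. So $\omega\le\omega_0$ at both ends, and

$$f''(s)\le\frac{N(\alpha^{-2}+\beta^{-2})}{2(\alpha+\beta)}-\frac{N(\alpha+\beta)}{2\alpha^2\beta^2}=-\frac{N}{\alpha\beta(\alpha+\beta)}<0.$$

Every critical point of $f$ is a strict local maximum, so there is at most one. By Lemma 1 the optimal switch is interior, and it determines both inputs. Hence $R_2(U)$ is convex. ∎
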